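\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\sr}{^\star}
\newcommand{\T}{^\top}
\newcommand{\m}{_{\rm m}}
\newcommand{\p}{_\perp}
\newcommand{\cA}{{\mathcal A^\star}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\sA}{{\mathsf A}}
\newcommand{\sI}{{\mathsf I}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sZ}{{\mathsf Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Exponential stability of a discrete-time distributed primal-dual algorithm: an exact criterion and sharp bounds}
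\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the primal-dual algorithm of Ren, Bin, Notarnicola, and Parisini for consensus optimization with local convex constraints. They proved semiglobal exponential stability, with contraction factor $1-\Theta(\gamma^2)$ in the stepsize $\gamma$, assuming a strongly convex cost and linearly independent active constraints. We replace both hypotheses by an eigenvector condition that is necessary and sufficient for convex problems with a unique minimizer and at least one multiplier. The multipliers may form an unbounded set, and strict complementarity may fail. Under this condition, we obtain the factor $1-\Theta(\gamma)$ and the optimal overshoot constant. For $n\ge3$ agents, this constant is $\sqrt n$ in the Euclidean norm, which answers a question left open by those authors. In a norm averaged over the agents, it is at most the golden ratio. For strongly convex costs, we also give an explicit stepsize bound with optimal dependence on the spectral gap of the network.

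\medskip\noindent\textbf{Keywords} Distributed optimization $\cdot$ Primal-dual methods $\cdot$ Exponential stability $\cdot$ Degenerate constraints

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 93A14 $\cdot$ 93D23
\end{abstract}

\section{Introduction}

\subsection{Problem overview}
A network of $n\ge2$ agents has to solve
\begin{equation}\label{problem}
\min_{\theta\in\R^d}\ f(\theta):=\sum_{i=1}^n f_i(\theta)\qquad\text{subject to}\quad g_i(\theta)\le0,\quad i=1,\dots,n,
\end{equation}
where $f_i:\R^d\to\R$ and $g_i:\R^d\to\R^{m_i}$ are private to agent $i$. Let $\ell_i(\theta,\lambda_i):=f_i(\theta)+\ip{\lambda_i}{g_i(\theta)}$, and let $\mathcal N_i$ be the set of neighbors of $i$. Ren, Bin, Notarnicola, and Parisini \cite{RBNP} studied the iteration
\begin{equation}\label{alg-i}
\begin{aligned}
x_i^{t+1}&=x_i^t+\sum_{j\in\mathcal N_i}k_{ij}(x_j^t-x_i^t+z_j^t-z_i^t)-\gamma n\nabla\ell_i(x_i^t,\lambda_i^t),\\
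z_i^{t+1}&=z_i^t-\sum_{j\in\mathcal N_i}k_{ij}(x_j^t-x_i^t),\\
\lambda_i^{t+1}&=\max\{0,\lambda_i^t+\gamma g_i(x_i^t)\},\qquad\lambda_i^0\ge0,
\end{aligned}
\end{equation}
with weights $k_{ij}>0$ and stepsize $\gamma>0$. It combines the Arrow-Hurwicz-Uzawa method with the consensus scheme of Wang and Elia \cite{WE,BNP22}.

Theorem~1 of \cite{RBNP}, stated for $d=1$, assumes that $f$ is strongly convex and that the gradients of the active constraints are linearly independent (LICQ). It shows that, from any compact set and for small $\gamma$, the distance to the optimal equilibria at time $t$ is at most $c\mu^t$ times the initial one. Three issues remain.

First, the hypotheses are restrictive. LICQ fails whenever two agents share an active constraint, and for $d=1$ it allows only one active constraint in the whole network. Strong convexity excludes linear costs. Second, the estimate of $1-\mu$ has order $\gamma^2$, although the average of the iterates moves at a speed of order $\gamma$. Third, the estimate of $c$ grows with $n$, and \cite[Sec.~2.3]{RBNP} leaves open whether this can be avoided. This paper settles all three.

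\subsection{Related Works}
The closest results are \cite{RBNP} and its centralized predecessor \cite{BNP24}, which also assumes strong convexity and LICQ. A counterexample in \cite{BNP24} shows that, in general, no stepsize works for all initial conditions. More recently, Li, Pavel, Antsaklis, and Lin \cite[Thm.~4.1]{LPAL} proved semiglobal convergence of a related iteration for strongly monotone games under Slater's condition. That theorem gives no rate.

Linear convergence is known for other schemes. For augmented Lagrangian flows, see \cite{QL,TQL} under rank conditions and \cite{OPJ} for continua of equilibria. Aybat and Wang \cite{AW} treat centralized restarted methods under metric subregularity of the optimality system, and Yuan and Xiao \cite{YX} treat distributed proximal methods. These results do not cover \eqref{alg-i}, which uses no augmentation of the local constraints, no extrapolation, and no proximal step. In fact, LICQ and second-order sufficiency together do not make \eqref{alg-i} exponentially stable (Remark~\ref{rem}).

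The obstruction is an oscillation of a familiar kind. Holding and Lestas \cite{HL} showed that the limiting solutions of projected saddle flows solve linear equations on the smallest face containing the saddle points, and derived criteria for asymptotic convergence; see also \cite{HOBD}. For smooth unconstrained games with an invertible Jacobian, Wang and Chizat \cite{WC} characterized local exponential convergence by an eigenvector test of Popov-Belevitch-Hautus type. Our criterion builds on these ideas. We also use the separation into optimization and network dynamics from \cite{RBNP,BNP22}, and a variant of the Lyapunov cross term from \cite{QL,TQL,BNP24}.

\subsection{Contribution}
Theorem~\ref{main} determines exactly when the conclusion of \cite[Thm.~1]{RBNP} holds. In particular, a strongly convex problem needs nothing beyond the existence of a multiplier, without which \eqref{alg-i} has no equilibrium. The theorem also shows that this conclusion always improves to $\mu=\ee^{-\rho\gamma}$, with $\rho$ independent of $\gamma$, and to a constant $c$ that depends only on the network.

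In this generality, $\rho$ and the stepsize threshold come from a compactness argument. Theorem~\ref{explicit} gives explicit values for strongly convex costs. Proposition~\ref{sharp} shows that the order of the rate, the constant $c$, and the dependence of the stepsize on the spectral gap are optimal, already for the problems covered by \cite{RBNP}.

\subsection{Notation}
The Euclidean norm and the induced matrix norm are denoted by $|\cdot|$. Inequalities and maxima of vectors are componentwise. Derivatives of Lagrangians are taken in the primal variable. For $\theta\in\R^d$ and $x\in(\R^d)^n$, let
\[
\1\theta:=(\theta,\dots,\theta),\qquad x\m:=\frac1n\sum_ix_i,\qquad x\p:=x-\1x\m,\qquad\|x\|:=\frac{|x|}{\sqrt n},
\]
so that $\|x\|^2=|x\m|^2+\|x\p\|^2$. The \emph{averaged norm} of a tuple rescales only its components in $(\R^d)^n$. For instance, $\|(x,z,\lambda)\|^2=\|x\|^2+\|z\|^2+|\lambda|^2$. The distances to a set $\mathcal A$ in the two norms are $|\cdot|_{\mathcal A}$ and $\|\cdot\|_{\mathcal A}$. Matrices of size $n\times n$ act blockwise on $(\R^d)^n$, and $K^\dagger$ is the pseudoinverse of $K$.

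\section{Main Result}
We list the assumptions in Section~\ref{s-ass}, describe the equilibria and the criterion in Section~\ref{s-eq}, and state the results in Section~\ref{s-res}.

\subsection{Standing Assumptions}\label{s-ass}
Let $m:=\sum_im_i$, $g:=(g_1,\dots,g_n):\R^d\to\R^m$, and $\ell(\theta,\lambda):=f(\theta)+\ip\lambda{g(\theta)}$. From now on, the index $j$ labels the $m$ scalar components of $g$ and $\lambda$.

\begin{assumption}\label{a1}
The function $f$ and the components of $g$ are convex and of class $C^2$. Each $f_i$ has a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a2}
Problem \eqref{problem} has a unique solution $\theta\sr$, and the set of multipliers
\[
\Lambda\sr:=\{\lambda\ge0:\ \nabla\ell(\theta\sr,\lambda)=0,\ \ip\lambda{g(\theta\sr)}=0\}
\]
is nonempty.
\end{assumption}

\begin{assumption}\label{a3}
The Laplacian $K$, given by $(Kx)_i=\sum_{l\in\mathcal N_i}k_{il}(x_i-x_l)$, is symmetric. Its kernel consists of the consensus vectors, and its eigenvalues lie in $[0,1)$.
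\end{assumption}

These assumptions hold in the setting of \cite{RBNP}, where the local Lipschitz continuity of the individual gradients enters through the constant $k_0$. The individual costs $f_i$ need not be convex.

With $\kappa$ ranging over the nonzero eigenvalues of $K$, define
\begin{equation}\label{net-const}
\sigma:=\min_\kappa\kappa(1-\kappa),\qquad A_\kappa:=\begin{bmatrix}1-\kappa&-\kappa\\ \kappa&1\end{bmatrix},\qquad c_K:=\max_\kappa\,\sup_{t\ge0}|A_\kappa^t|.
\end{equation}
We call $\sigma$ the spectral gap. Lemma~\ref{net} shows that $1\le c_K\le(1+\sqrt5)/2$.

\subsection{Optimality and Equilibria}\label{s-eq}
Let $\Phi(x,\lambda):=(\nabla\ell_i(x_i,\lambda_i))_i$ and $G(x):=(g_i(x_i))_i$. The state $s=(x,z,\lambda)$ evolves in $\mathcal X:=(\R^d)^n\times(\R^d)^n\times\R^m_{\ge0}$ according to
\begin{equation}\label{alg}
x^+=(I-K)x-Kz-\gamma n\Phi(x,\lambda),\qquad z^+=z+Kx,\qquad\lambda^+=\max\{0,\lambda+\gamma G(x)\}.
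\end{equation}
Set $\cS:=\{\theta\sr\}\times\Lambda\sr$. For $p=(\theta\sr,\lambda\sr)\in\cS$, let
\[
z_p:=-\gamma nK^\dagger\Phi(\1\theta\sr,\lambda\sr),\qquad s_p:=(\1\theta\sr,z_p,\lambda\sr).
\]
The following is \cite[Lem.~1]{RBNP} in our setting.

\begin{lemma}
The set of equilibria of \eqref{alg} is $\cA:=\{s_p+(0,\1b,0):p\in\cS,\ b\in\R^d\}$.
\end{lemma}
\begin{proof}
The equation $z^+=z$ means that $x=\1\theta$ for some $\theta$. Then $\lambda^+=\lambda$ means that $g(\theta)\le0$ and $\ip\lambda{g(\theta)}=0$. The average of $x^+=x$ reads $\nabla\ell(\theta,\lambda)=0$. By convexity and Assumption~\ref{a2}, these conditions say that $p=(\theta,\lambda)\in\cS$. The remaining part of $x^+=x$ reads $z\p=z_p$.
\end{proof}

Let $\sA:=\{j:g_j(\theta\sr)=0\}$ be the active set, and let $\sI$ be its complement. We split $\sA$ into
\[
\sP:=\{j:\lambda_j>0\text{ for some }\lambda\in\Lambda\sr\},\qquad\sZ:=\sA\setminus\sP.
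\]
Let $J$, $J_\sP$, and $J_\sZ$ be the Jacobians of $g_\sA$, $g_\sP$, and $g_\sZ$ at $\theta\sr$. Conditions indexed by an empty set are void, and $J_\sP\T J_\sP=0$ if $\sP$ is empty. Since $\Lambda\sr$ is convex, we can fix $\lambda^\circ\in\Lambda\sr$ with $\lambda^\circ_\sP>0$. We write $p^\circ:=(\theta\sr,\lambda^\circ)$ and $H(\lambda):=\nabla^2\ell(\theta\sr,\lambda)$.

\begin{definition}\label{und}
A vector $y\in\R^d\setminus\{0\}$ is an \emph{undamped direction} of $\lambda\in\Lambda\sr$, with frequency $\omega\ge0$, if
\[
H(\lambda)y=0,\qquad J_\sP\T J_\sP y=\omega^2y,\qquad J_\sZ y\le0,\qquad\omega J_\sZ y=0.
\]
\end{definition}

The absence of undamped directions with $\omega=0$ is the usual second-order sufficient condition at $\lambda$. Those with $\omega>0$ describe oscillations.

To rule out undamped directions, it suffices to test the finitely many vertices of the polyhedron $\Lambda\sr$. Indeed, each multiplier $\lambda$ is a convex combination of vertices plus a nonnegative vector. By Assumption~\ref{a1}, this gives $\ker H(\lambda)\subset\ker H(\lambda')$ for some vertex $\lambda'$.

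\subsection{Stability Result}\label{s-res}

\begin{theorem}\label{main}
Under Assumptions~\ref{a1}--\ref{a3}, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item No multiplier has an undamped direction.
\item For each compact $\Xi_0\subset\mathcal X$ there is $\bar\gamma>0$ with the following property. For each $\gamma\in(0,\bar\gamma)$ there are $c\ge0$ and $\mu\in(0,1)$ such that all solutions of \eqref{alg} starting in $\Xi_0$ satisfy $|s^t|_\cA\le c\mu^t|s^0|_\cA$ for all $t\ge0$.
\item For each compact $\Xi_0\subset\mathcal X$ and each $\eps>0$ there are $\bar\gamma,\rho>0$ with the following property. For each $\gamma\in(0,\bar\gamma)$, every solution of \eqref{alg} starting in $\Xi_0$ converges to a point of $\cA$ and satisfies, for all $t\ge0$,
\begin{align}
\|s^t\|_\cA&\le(c_K+\eps)\,\ee^{-\rho\gamma t}\,\|s^0\|_\cA,\label{b-av}\\
|s^t|_\cA&\le\big(\max\{\sqrt n,c_K\}+\eps\big)\,\ee^{-\rho\gamma t}\,|s^0|_\cA.\label{b-eu}
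\end{align}
\end{enumerate}
\end{theorem}

Statement (ii) is the conclusion of \cite[Thm.~1]{RBNP}. If $f$ is strongly convex, every $H(\lambda)$ is positive definite, so (i) holds whatever the constraint gradients are. For $n\ge3$, the constant in \eqref{b-eu} is $\sqrt n+\eps$.

The explicit bounds require some constants. Given a compact $\Xi_0$, choose $R>0$ such that $\|s-(\1\theta\sr,0,\lambda^\circ)\|\le R$ on $\Xi_0$, and let
\[
\cK:=\{(x,\lambda):\lambda\ge0,\ \|(x-\1\theta\sr,\lambda-\lambda^\circ)\|\le20R\}.
\]
Choose $L>0$ such that $\|n\Phi(\1\theta\sr,\lambda^\circ)\|\le LR$ and the map $(x,\lambda)\mapsto(n\Phi(x,\lambda),-G(x))$ is $L$-Lipschitz on $\cK$ in the averaged norm. Let $h:=\min_{j\in\sI}|g_j(\theta\sr)|$, with $h=\infty$ if $\sI$ is empty.

By Hoffman's theorem \cite{Hof}, the distance to the solution set of a feasible system of linear inequalities is at most a constant times the violation. Hence there is $\eta\in(0,L]$ such that
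\begin{equation}\label{hoff}
\eta\,|(\lambda_\sA,0)|_{\Lambda\sr}\le|\nabla f(\theta\sr)+J\T\lambda_\sA|\qquad\text{for all }\lambda_\sA\ge0.
\end{equation}

\begin{theorem}\label{explicit}
Let Assumptions~\ref{a1}--\ref{a3} hold, and let $f$ be $\mu_f$-strongly convex. If
\[
\alpha:=\frac{\eta^2}{L^2}\min\Big\{\mu_f,\frac h{16R}\Big\},\qquad0<\gamma\le\frac{\sigma\alpha}{16000L^2},
\]
then every solution starting in $\Xi_0$ satisfies $\|s^t\|_\cA\le4\,\ee^{-\alpha\gamma t/120}\|s^0\|_\cA$ for all $t\ge0$.
\end{theorem}

Here $n$ enters only through the constants just defined; note that $L$ includes the factor $n$ present in the algorithm. With the largest stepsize allowed, halving the error takes $O(L^2\alpha^{-2}\sigma^{-1})$ iterations.

\begin{proposition}\label{sharp}
The following statements hold with problems that have $d=1$, a strongly convex $f$, and LICQ.
\begin{enumerate}[label=\textup{(\alph*)}]
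\item For every network there is a problem having, for each $\gamma\in(0,1)$, solutions arbitrarily close to $\cA$ with $|s^t|_\cA=(1-\gamma)^t|s^0|_\cA>0$.
\item For every network and every $c<\max\{\sqrt n,c_K\}$ there are a problem and a compact $\Xi_0$ such that, for all small $\gamma$, some solution starting in $\Xi_0$ has $\sup_t|s^t|_\cA>c|s^0|_\cA$. The same holds in the averaged norm for $c<c_K$.
\item There are a two-agent problem and $C>0$ such that $\cA$ is unstable whenever $|K|\le1/2$ and $\gamma\ge C\sigma$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app-sharp}.
\end{proof}

This answers the question in \cite{RBNP}. The factor $\sqrt n$ cannot be removed in the Euclidean norm, while an absolute constant suffices in the averaged norm.

\begin{remark}\label{rem}
Condition (i) holds for a nonconstant linear cost and constraints with positive definite Hessians, because every multiplier is then nonzero. It can also hold with singular $H(\lambda)$. In coordinates $\theta=(a,b)$, consider minimizing $-a+b^2/2$ subject to $a\le0$. LICQ and second-order sufficiency hold at $\theta\sr=0$. However, $(1,0)$ is undamped with $\omega=1$, so (ii) fails. Now add the constraint $a+b\le0$. Its multiplier is zero, and neither $\theta\sr$ nor the Hessian changes. But $J_\sZ=[1\ \ 1]$ excludes the direction $(1,0)$, so (iii) holds.
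\end{remark}

\section{Stability Analysis}
This section proves Theorems~\ref{main} and~\ref{explicit}. We show that the centralized iteration contracts the distance to $\cS$ over windows of order $1/\gamma$ steps, and that the distributed one stays close to it on each window. Necessity is treated last. Assumptions~\ref{a1}--\ref{a3} hold throughout, and $\Xi_0,R,L$ are as in Section~\ref{s-res}.

\subsection{The Core Subsystem}
The average $z\m$ is constant along solutions. It affects neither the other variables nor the distance to $\cA$, so we assume $z\m=0$. Nearest points of $\cA$ then have the form $s_p$. Given $p=(\theta\sr,\lambda\sr)\in\cS$, we use the coordinates
\[
u:=(x\m,\lambda),\qquad\xi:=(x\p,z-z_p),\qquad\text{in which}\quad\|s-s_p\|^2=|u-p|^2+\|\xi\|^2.
\]
Unlike in \cite{RBNP}, the reference point $p$ will change from one window to the next.

Let $U:=\R^d\times\R^m_{\ge0}$, $U_r:=\{u\in U:|u-p^\circ|\le r\}$, and $D(u):=|u|_\cS$. The projection onto $\cS$ maps each $U_r$ into itself. Since $|K^\dagger|\le1/\sigma$,
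\begin{equation}\label{zp}
\|z_{p^\circ}\|\le\frac{\gamma L}\sigma R,\qquad\|z_p-z_{p'}\|\le\frac{\gamma L}\sigma|p-p'|\quad\text{for }p,p'\in\cS\cap U_{20R}.
\end{equation}

\subsection{Separation of the Optimization and the Network Dynamics}
Let $\Pi$ be the projection onto $U$, and let $F(\theta,\lambda):=(\nabla\ell(\theta,\lambda),-g(\theta))$. System \eqref{alg} becomes
\begin{equation}\label{split}
u^+=\Pi(u-\gamma F(u)+\gamma w),\qquad\xi^+=A\xi+\gamma(v,0),\qquad A:=\begin{bmatrix}I-K&-K\\K&I\end{bmatrix},
\end{equation}
where $A$ acts on pairs of vectors with zero average, and
\[
w:=F(u)-\big(n\Phi(x,\lambda)\m,-G(x)\big),\qquad v:=n\big(\Phi(\1\theta\sr,\lambda\sr)-\Phi(x,\lambda)\big)\p.
\]
If $(x,\lambda)\in\cK$ and $p\in U_{20R}$, the choice of $L$ gives
\begin{equation}\label{wv}
|w|\le L\|x\p\|,\qquad\|v\|\le L\|s-s_p\|.
\end{equation}

\subsection{The Optimization Dynamics}
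The centralized map $\phi(u):=\Pi(u-\gamma F(u))$ fixes every point of $\cS$. Since $\ell$ is convex-concave on $U$, the field $F$ is monotone there. It is also $L$-Lipschitz on $U_{20R}$. Therefore
\begin{equation}\label{lip}
|\phi(u)-\phi(u')|\le\sqrt{1+\gamma^2L^2}\,|u-u'|\qquad\text{for }u,u'\in U_{20R}.
\end{equation}
Thus, over at most $2T/\gamma$ steps in $U_{20R}$, distances between trajectories grow at most by the factor $\ee^{\gamma L^2T}$. The same is true of $D(u)$ and $|u-p^\circ|$.

We call $(T,\gamma_0)$ a \emph{contraction pair} if $T\ge1/L$, $\gamma_0>0$, and for each $\gamma\in(0,\gamma_0]$ there is an integer $N$ such that
\begin{equation}\label{pair}
T\le\gamma N\le2T,\qquad D(\phi^N(u))\le\tfrac14D(u)\quad\text{for all }u\in U_{14R}.
\end{equation}
The next two lemmas concern only the centralized problem.

\begin{lemma}\label{key}
If no multiplier has an undamped direction, then a contraction pair exists.
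\end{lemma}
\begin{proof}
See Appendix~\ref{app-key}.
\end{proof}

\begin{lemma}\label{key2}
If $f$ is $\mu_f$-strongly convex, then $\big(40/\alpha,\ \alpha/(600L^2)\big)$ is a contraction pair.
\end{lemma}
\begin{proof}
See Appendix~\ref{app-key2}.
\end{proof}

\subsection{The Network Dynamics}
\begin{lemma}\label{net}
We have $\sup_t|A^t|=c_K\in[1,(1+\sqrt5)/2]$ and $|A^t|\le\sqrt3(1-\sigma)^{t/2}$. In particular, $\sum_{t\ge0}|A^t|\le4/\sigma$.
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $K$, the operator $A$ splits into the blocks $A_\kappa=(1-\kappa)I+\kappa A_1$. Hence $A_\kappa^t$ is a convex combination of powers of $A_1$. The first claim follows from $A_1^3=-I$ and $|A_1|=|A_1^2|=(1+\sqrt5)/2$.

The form $Q(a,b):=a^2+ab+b^2$ satisfies $Q\circ A_\kappa=(1-\kappa+\kappa^2)Q$, and its eigenvalues are $1/2$ and $3/2$. This gives the second claim. The third follows from $\sqrt{1-\sigma}\le1-\sigma/2$.
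\end{proof}

\subsection{Interconnection Between the Optimization and Network Dynamics}
\begin{lemma}\label{window}
Let $(T,\gamma_0)$ be a contraction pair, let $\eps\in(0,1/10]$, and let
\begin{equation}\label{step}
0<\gamma\le\min\Big\{\gamma_0,\frac{\eps\sigma}{40L^2T}\Big\}.
\end{equation}
Take $N$ as in \eqref{pair}. Suppose that $u^0\in U_{14R}$, $p\in\cS$, and $\delta:=\|s^0-s_p\|\le2R$. Then, for $0\le t\le N$,
\begin{gather}
|\phi^t(u^0)-p|\le(1+\eps)|u^0-p|,\qquad|u^t-\phi^t(u^0)|\le\eps\delta,\qquad\|\xi^t-A^t\xi^0\|\le\eps\delta,\label{track}\\
\|s^t-s_p\|\le(c_K+3\eps)\delta\le2\delta.\label{stay}
\end{gather}
Moreover, $\|s^N\|_\cA\le\delta/2$.
\end{lemma}
\begin{proof}
We have $p\in U_{16R}$ and $\ee^{\gamma L^2T}\le1+\eps$. By \eqref{lip}, the points $\phi^t(u^0)$ stay in $U_{16R}$ and satisfy the first bound in \eqref{track}.

The other bounds hold at $t=0$. Suppose that \eqref{stay} holds at all times $\tau<t$. At these times $(x^\tau,\lambda^\tau)\in\cK$, so \eqref{wv} applies. Variation of constants and Lemma~\ref{net} give
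\[
\|\xi^\tau-A^\tau\xi^0\|\le\frac{8\gamma L}\sigma\delta\le\eps\delta\qquad(\tau\le t).
\]
Since $\gamma N\le2T$ and $LT\ge1$, it follows that
\[
\sum_{\tau<t}\|\xi^\tau\|\le\frac{4\delta}\sigma+\frac{16LT\delta}\sigma\le\frac{20LT}\sigma\delta.
\]
Then \eqref{split}--\eqref{lip} yield
\[
|u^t-\phi^t(u^0)|\le2\gamma L\sum_{\tau<t}\|\xi^\tau\|\le\frac{40\gamma L^2T}\sigma\delta\le\eps\delta.
\]
This proves \eqref{track} at time $t$. Consequently,
\begin{equation}\label{fine}
\|s^t-s_p\|\le\big((1+\eps)^2|u^0-p|^2+c_K^2\|\xi^0\|^2\big)^{1/2}+\sqrt2\,\eps\delta.
\end{equation}
This implies \eqref{stay} at time $t$ and closes the induction.

Finally, let $p'$ be the projection of $\phi^N(u^0)$ onto $\cS$. Then $|p'-p|\le2\delta$, so $\|z_p-z_{p'}\|\le\eps\delta/20$ by \eqref{zp}. Also, $\sigma N\ge\sigma T/\gamma\ge400$, so $|A^N|\le1/4$. By \eqref{pair} and \eqref{track},
\[
\|s^N-s_{p'}\|\le\tfrac14\delta+\sqrt2\,\eps\delta+\tfrac1{20}\eps\delta\le\tfrac12\delta.\qedhere
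\]
\end{proof}

\subsection{Convergence Rate and Exponential Bound}
Suppose that a contraction pair exists, that \eqref{step} holds, and that $s^0\in\Xi_0$. Then $u^0\in U_R$, and $\|s^0\|_\cA\le2R$ by \eqref{zp}. Apply Lemma~\ref{window} at the times $kN$, $k=0,1,\dots$, each time with $s_p$ a nearest equilibrium in the averaged norm.

This is allowed by induction. The distance at time $kN$ is at most $2^{-k}\|s^0\|_\cA$. By \eqref{stay}, during the next window the state stays within $6R\,2^{-k}$ of $s^{kN}$. Thus $u^t$ never leaves $U_{13R}$. The same estimate shows that $s^t$ is a Cauchy sequence. We obtain convergence to a point of $\cA$ and
\begin{equation}\label{geo}
\|s^t\|_\cA\le(c_K+3\eps)\,2^{-k}\|s^0\|_\cA,\qquad k:=\lfloor t/N\rfloor.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{explicit}]
Use the pair of Lemma~\ref{key2} and $\eps=1/10$. Then \eqref{step} is the stated stepsize bound. The factor in \eqref{geo} is at most $4\cdot2^{-t/N}\le4\cdot2^{-\alpha\gamma t/80}\le4\ee^{-\alpha\gamma t/120}$.
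\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, \textup{(i)}$\Rightarrow$\textup{(iii)}]
Choose $R$ so that $|s-(\1\theta\sr,0,\lambda^\circ)|\le R$ on $\Xi_0$, and use the pair of Lemma~\ref{key}. Besides \eqref{step}, require $\gamma L\sqrt n\le\sigma$. Then $|s^0|_\cA\le2R$ by \eqref{zp}. Let $c_n:=\max\{\sqrt n,c_K\}$.

On the first window, apply \eqref{fine} with $s_p$ nearest to $s^0$ in the Euclidean norm. Since $\|\cdot\|\le|\cdot|\le\sqrt n\|\cdot\|$ and $|u^0-p|^2+n\|\xi^0\|^2\le|s^0-s_p|^2$, we get $|s^t|_\cA\le(1+3\eps)c_n|s^0|_\cA$. On the later windows, use \eqref{geo}. Together these give
\begin{equation}\label{geo2}
|s^t|_\cA\le(1+3\eps)\,c_n\min\{1,2^{1-k}\}\,|s^0|_\cA.
\end{equation}
Set $\rho:=\log(1+\eps)/(4T)$. Because $\gamma t\le2T(k+1)$,
\[
2^{-k}\le\min\{1,2^{1-k}\}\le(1+\eps)^{(1-k)/2}\le(1+\eps)\ee^{-\rho\gamma t}.
\]
Since $\eps$ can be taken arbitrarily small, \eqref{geo} and \eqref{geo2} prove \eqref{b-av} and \eqref{b-eu}.
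\end{proof}

\subsection{Necessity of the Criterion}
The implication (iii)$\Rightarrow$(ii) is immediate. To prove (ii)$\Rightarrow$(i), suppose that (ii) holds and that some $\bar\lambda\in\Lambda\sr$ has an undamped direction. Take $R:=|\bar\lambda-\lambda^\circ|+1$ and $\Xi_0:=\{s\in\mathcal X:\|s-(\1\theta\sr,0,\lambda^\circ)\|\le R\}$. For small $\gamma$, this is a neighborhood in $\mathcal X$ of every $s_p$ whose multiplier lies on the segment $[\bar\lambda,\lambda^\circ]$.

We now measure the network error by
\[
\zeta:=\big(x\p,\ z+\gamma nK^\dagger\Phi(x,\lambda)\big).
\]
From \eqref{alg},
\begin{equation}\label{zeta}
\zeta^+=A\zeta+\big(0,\ \gamma nK^\dagger[\Phi(x^+,\lambda^+)-\Phi(x,\lambda)]\big),\qquad\|x\p^+-x\p\|\le\sqrt2\,\|\zeta\|.
\end{equation}

\paragraph{Case 1: some multiplier has an undamped direction with $\omega=0$.}
Let $\bar\lambda$ be this multiplier and $y$ the direction. Fix a small $\gamma$, and start from $u^0=(\theta\sr+\delta y,\bar\lambda)$ and $\zeta^0=0$. As $\delta\downarrow0$, the quantities $\nabla\ell(u^0)$, $g_\sP(\theta\sr+\delta y)$, and $\max\{0,g_\sZ(\theta\sr+\delta y)\}$ are $o(\delta)$. The variables $\lambda_\sI$, $x\p$, and $z$ do not move in the first step. Since $\bar\lambda_\sZ=0$, we get $|s^1-s^0|=o(\delta)$.

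The update map is locally Lipschitz, so $|s^t-s^0|=o(\delta)$ for each fixed $t$. As $|s^0|_\cA\ge\delta|y|$, the ratio $|s^t|_\cA/|s^0|_\cA$ tends to $1$. This contradicts (ii) once $c\mu^t<1$.

\paragraph{Case 2: all undamped directions of all multipliers have $\omega>0$.}
We show that each step amplifies an oscillation by a relative amount of order $\gamma^2$, which the network cannot offset.

\emph{Step 1: decomposition.} Let $H:=H(\bar\lambda)$, let $Y$ be the span of the undamped directions of $\bar\lambda$, and let $\omega_0>0$ be their smallest frequency. Then $H$ and $J_\sZ$ vanish on $Y$, and $J\T JY=Y$. On $\R^d\times\R^\sA$, define
\[
M(y,\nu):=(Hy+J\T\nu,-Jy),\qquad E:=Y\times JY,\qquad E_0:=\{(0,\nu):\nu_\sZ=0,\ J\T\nu=0\}.
\]
The subspaces $E$ and $E_0$ are orthogonal. Both $M$ and $M\T$ vanish on $E_0$ and preserve $E$. On $E$, we have $M\T=-M$ and $|Me|\ge\omega_0|e|$. Hence $E_1:=(E\oplus E_0)^\perp$ is $M$-invariant, and
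\begin{equation}\label{grow}
|(I-\gamma M)e|\ge\sqrt{1+\gamma^2\omega_0^2}\,|e|\qquad(e\in E).
\end{equation}
Let $\Pi_\sZ$ replace $\nu_\sZ$ by its positive part. The space $E_1$ contains the coordinate vectors indexed by $\sZ$, so $\Pi_\sZ$ acts only on the $E_1$-component of a vector.

\emph{Step 2: the dynamics on $E_1$.} We claim that there is $C_1$ such that, for all small $\gamma$, the recursion $q^{t+1}=\Pi_\sZ(q^t-\gamma Mq^t+\gamma b^t)$ with $q^0=0$ and $b^t\in E_1$ satisfies
\begin{equation}\label{iss}
|q^{t+1}|\le C_1\max_{\tau\le t}|b^\tau|.
\end{equation}
Let $P_Y$ be the orthogonal projector onto $Y$, and consider the auxiliary problem
\[
\min_y\ \tfrac12y\T(H+P_Y)y-\ip{\lambda^\circ_\sA}{Jy}\qquad\text{subject to}\quad Jy\le0.
\]
It is solved by $y=0$, with multipliers $\{\lambda_\sA:\lambda\in\Lambda\sr\}$, and so it has the same sets $\sP$ and $\sZ$. An undamped direction of this problem would be orthogonal to $Y$ and undamped for $\bar\lambda$, which is impossible. Lemma~\ref{key} therefore gives a contraction pair $(T,\gamma_0)$ for it.

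Let $\psi(q):=\Pi_\sZ(q-\gamma Mq)$. For small $q\in E_1$ with nonnegative $\sZ$-components, the auxiliary iteration sends $(0,\lambda^\circ_\sA)+q$ to $(0,\lambda^\circ_\sA)+\psi(q)$. Its primal-dual solutions lie in $(0,\lambda^\circ_\sA)+E_0$. Thus \eqref{pair} gives $|\psi^N(q)|\le|q|/4$, and positive homogeneity removes the restriction to small $q$.

Since $M$ is monotone, the maps $\psi^t$ with $t\le N$ are $2$-Lipschitz for small $\gamma$. Inputs bounded by $W$ therefore cause a deviation of at most $4TW$ within a window. Hence $|q^{kN}|\le16TW/3$ for all $k$, and \eqref{iss} holds with $C_1=15T$.

\emph{Step 3: a solution that does not converge.} Fix a small $\gamma$. Choose $\lambda\sr=(1-\beta)\bar\lambda+\beta\lambda^\circ$ with $\beta>0$ small, so that $\lambda\sr_\sP>0$, and let $p=(\theta\sr,\lambda\sr)$. Write
\[
\chi:=(x\m-\theta\sr,\lambda_\sA-\lambda\sr_\sA)=e+e_0+q\in E\oplus E_0\oplus E_1.
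\]
If $\beta$ is small enough, continuity of the Hessians gives a neighborhood $\mathcal V\subset\Xi_0$ of $s_p$ with two properties. First, $\lambda_\sP>0$ and $G_\sI(x)<0$ on $\mathcal V$. Second, at points of $\mathcal V$ with $\lambda_\sI=0$, the primal and active components of $F(u)$ differ from $M\chi$ by at most $\gamma^2|x\m-\theta\sr|$.

Start with $\lambda^0_\sI=0$, $\zeta^0=0$, and $\chi^0=e^0\in E\setminus\{0\}$. The update map is locally Lipschitz and fixes $\cA$, so each step taken from $\mathcal V$ has length $O(|s^t|_\cA)$. By (ii), these lengths have sum $O(|e^0|)$. For small $e^0$, the solution therefore stays in $\mathcal V$. Then $\lambda_\sI^t=0$ for all $t$, and \eqref{split} and \eqref{wv} give
\begin{equation}\label{chi}
\chi^+=\Pi_\sZ(\chi-\gamma M\chi+\gamma\tilde w),\qquad|\tilde w|\le L\|\zeta\|+\gamma^2(|e|+|q|).
\end{equation}
Below, $C$ denotes constants independent of $\gamma$, $\beta$, and $t$. Since $\Pi_\sZ\chi=\chi$, we have $|\chi^+-\chi|\le\gamma|M|(|e|+|q|)+\gamma|\tilde w|$. Thus \eqref{zeta} yields
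\begin{equation}\label{zeta2}
\|\zeta^+-A\zeta\|\le C\gamma\|\zeta\|+C\gamma^2(|e|+|q|).
\end{equation}

We prove by induction that $|e^t|$ is nondecreasing, $|q^t|\le|e^t|$, and $\|\zeta^t\|\le\gamma^{3/2}|e^t|$. If this holds up to time $t$, then $|\tilde w^\tau|\le C\gamma^{3/2}|e^t|$ for $\tau\le t$. By \eqref{grow}--\eqref{zeta2} and Lemma~\ref{net},
\[
|e^{t+1}|\ge\Big(\sqrt{1+\gamma^2\omega_0^2}-C\gamma^{5/2}\Big)|e^t|,\qquad|q^{t+1}|\le C\gamma^{3/2}|e^t|,\qquad\|\zeta^{t+1}\|\le C\gamma^2|e^t|.
\]
This closes the induction if $\gamma$ was chosen small enough. Differences of points of $\cS$ lie in $E_0$, so $|s^t|_\cA\ge|e^t|\ge|e^0|>0$ for all $t$. This contradicts (ii) and completes the proof of Theorem~\ref{main}.\qed

\section{Conclusions}
For small stepsizes, exponential stability of \eqref{alg-i} is decided by a finite test on the centralized problem, and the answer is the same on every admissible network. When the test is passed, the decay rate is proportional to the stepsize, and the overshoot in the averaged norm approaches that of the consensus scheme alone. The results concern a fixed undirected network and a unique primal solution. Explicit rates without strong convexity, and the best dependence of Theorem~\ref{explicit} on $L$ and $\alpha$, remain open.

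\appendix
\section{Proof of Lemma~\ref{key}}\label{app-key}
We first prove a local statement: there are $T_1\ge1/L$, $r_0>0$, and $\gamma_1>0$ such that, for $\gamma\le\gamma_1$ and $N_1:=\lceil T_1/\gamma\rceil$,
\begin{equation}\label{local}
u\in U_{15R},\quad D(u)\le r_0\quad\Longrightarrow\quad D(\phi^{N_1}(u))\le\tfrac12D(u).
\end{equation}

\emph{Step 1: rescaling.} Suppose that this is false. Then, for each $k\ge1$, there are $\gamma_k\le1/(Lk^2)$ and a centralized trajectory $u_k^t=(\theta_k^t,\lambda_k^t)$ with stepsize $\gamma_k$ such that
\[
u_k^0\in U_{15R},\qquad0<\delta_k:=D(u_k^0)\le\frac1k,\qquad D(u_k^{N_k})>\frac{\delta_k}2,\qquad N_k:=\Big\lceil\frac k{L\gamma_k}\Big\rceil.
\]
Let $p_k=(\theta\sr,\hat\lambda_k)$ be the projection of $u_k^0$ onto $\cS$. Over $N_k$ steps, the total expansion allowed by \eqref{lip} is at most $\ee^{1/k}$. Hence, for large $k$,
\begin{equation}\label{twosided}
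|u_k^t-p_k|\le2\delta_k,\qquad D(u_k^t)\ge\delta_k/3\qquad(t\le N_k).
\end{equation}
Pass to a subsequence along which $\hat\lambda_k\to\hat\lambda\in\Lambda\sr$ and $\hat\lambda_{k,j}/\delta_k\to a_j\in[0,\infty]$ for each $j\in\sA$. Note that $a_j=0$ for $j\in\sZ$. Set $H:=H(\hat\lambda)$.

For large $k$, each inactive multiplier starts at most at $\delta_k$ and decreases by at least $\gamma_kh/2$ per step until it reaches zero, where it stays. Thus $\lambda^t_{k,\sI}=0$ once $\gamma_kt\ge2\delta_k/h$, and this threshold tends to zero.

Assign the values
\[
y_k:=(\theta_k^t-\theta\sr)/\delta_k,\qquad\nu_k:=(\lambda^t_{k,\sA}-\hat\lambda_{k,\sA})/\delta_k
\]
to the times $\tau=\gamma_kt$, and interpolate linearly. These curves are bounded by $2$. They are $2L$-Lipschitz, because the primal and active components of $F(p_k)$ vanish. By the Arzel\`a-Ascoli theorem, a subsequence converges locally uniformly to a bounded Lipschitz curve $(y,\nu)$ on $[0,\infty)$.

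Once the inactive multipliers vanish, Taylor's formula gives, uniformly in $t$,
\[
\nabla\ell(u_k^t)/\delta_k=Hy_k+J\T\nu_k+o(1),\qquad g_\sA(\theta_k^t)/\delta_k=Jy_k+o(1).
\]
Summing the updates and passing to the limit, we find that almost everywhere
\begin{equation}\label{limit}
\dot y=-Hy-J\T\nu,\qquad\dot\nu=Jy+\pi,\qquad\nu\ge-a,\qquad\pi\ge0.
\end{equation}
The sign of $\pi$ holds because the projection can only increase a multiplier. Moreover, $\pi_j=0$ almost everywhere on $\{\nu_j>-a_j\}$. Indeed, near such a time, the $j$th multiplier is positive for large $k$, so its projection is inactive. Finally, \eqref{hoff} and \eqref{twosided} give
\begin{equation}\label{lower}
|y(\tau)|+\eta^{-1}|J\T\nu(\tau)|\ge\tfrac13\qquad(\tau>0).
\end{equation}

\emph{Step 2: dissipation.} Let $\bar\nu:=\lambda^\circ_\sA-\hat\lambda_\sA$, so that $J\T\bar\nu=0$. Where $\pi_j>0$, we have $\nu_j=-a_j$. Then $a_j$ is finite, so $\hat\lambda_j=0$ and $\nu_j-\bar\nu_j\le-\lambda_j^\circ$. Therefore
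\[
\frac12\frac{d}{d\tau}\big(|y|^2+|\nu-\bar\nu|^2\big)=-y\T Hy+\ip{\nu-\bar\nu}\pi\le-y\T Hy-\ip{\lambda^\circ_\sP}{\pi_\sP}.
\]
It follows that $y\T Hy$ and $\pi_\sP$ are integrable on $[0,\infty)$. Replace $(y,\nu)$ by a locally uniform limit of its translates by times tending to infinity. The new curve is bounded and Lipschitz, satisfies \eqref{lower}, and obeys
\begin{equation}\label{limit2}
Hy=0,\qquad\dot y=-J\T\nu,\qquad\dot\nu_\sP=J_\sP y,\qquad\dot\nu_\sZ\ge J_\sZ y,\qquad\nu_\sZ\ge0.
\end{equation}

\emph{Step 3: the constraints in $\sZ$.} If $\sZ$ is nonempty, there is $\bar y$ with $J_\sP\bar y=0$ and $J_\sZ\bar y<0$. Otherwise, Motzkin's theorem of the alternative would give $\nu'$ with $J\T\nu'=0$ and $0\ne\nu'_\sZ\ge0$. Adding a small multiple of $\nu'$ to $\lambda^\circ_\sA$ would then contradict the definition of $\sZ$.

By \eqref{limit2}, the bounded function $\ip{\bar y}y$ has derivative $\ip{-J_\sZ\bar y}{\nu_\sZ}$. Hence $\nu_\sZ$ is integrable. After a second limit of translates, we may assume $\nu_\sZ\equiv0$, while \eqref{lower} and \eqref{limit2} still hold.

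\emph{Step 4: contradiction.} We now have $Hy=0$, $J_\sZ y\le0$, and $\ddot y=-J_\sP\T J_\sP y$. Since $y$ is bounded, it is a finite sum
\[
y(\tau)=y_0+\sum_{\omega>0}(y_\omega\cos\omega\tau+y'_\omega\sin\omega\tau),
\]
where $J_\sP y_0=0$ and $y_\omega,y'_\omega\in\ker(J_\sP\T J_\sP-\omega^2I)$. All coefficients lie in $\ker H$.

Averaging over time gives $J_\sZ y_0\le0$. As there are no undamped directions, $y_0=0$. Each component of $J_\sZ y$ is then a nonpositive trigonometric polynomial with zero mean, so it vanishes. Thus $J_\sZ y_\omega=J_\sZ y'_\omega=0$, and the hypothesis forces $y_\omega=y'_\omega=0$. We conclude that $y\equiv0$ and $J\T\nu=-\dot y\equiv0$. This contradicts \eqref{lower} and proves \eqref{local}.

\emph{Step 5: from local to semiglobal contraction.} We may assume $r_0\le R$. Let $u\in U_{15R}$ with $D(u)>r_0$. On the segment joining $u$ to its projection onto $\cS$, take the point $u'$ with $D(u')=r_0$. Then $u'\in U_{15R}$ and $D(u)\le15R$. By \eqref{lip} and \eqref{local}, for all small $\gamma$ and uniformly in $u$,
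\[
D(\phi^{N_1}(u))\le\ee^{\gamma L^2T_1}(D(u)-r_0)+\frac{r_0}2\le D(u)-\frac{r_0}4\le\Big(1-\frac{r_0}{60R}\Big)D(u).
\]
By \eqref{local}, the final bound also holds when $D(u)\le r_0$.

Choose an integer $l$ with $(1-r_0/(60R))^l\le1/4$, and set $T:=lT_1$ and $N:=lN_1$. For small $\gamma$, we have $T\le\gamma N\le2T$ and $\ee^{\gamma L^2T}\le15/14$. Trajectories starting in $U_{14R}$ then stay in $U_{15R}$ for $N$ steps. Applying the bound $l$ times proves \eqref{pair}.\qed

\section{Proof of Lemma~\ref{key2}}\label{app-key2}
Let $b:=\min\{\mu_f,h/(16R)\}$ and $\gamma\le\alpha/(600L^2)$. Note that $\alpha\le b\le\mu_f\le L$ and $|J|\le L$. For $u=(\theta,\lambda)\in U_{15R}$, let $p$ be its projection onto $\cS$, and write
\[
D:=D(u),\qquad y:=\theta-\theta\sr,\qquad r:=\nabla f(\theta\sr)+J\T\lambda_\sA,\qquad V:=D^2+\frac b{2L^2}\ip yr.
\]
The cross term omits the inactive multipliers. This is what allows its weight to be independent of $\gamma$, whereas the weight in \cite{RBNP,BNP24} is proportional to $\gamma$. From $|r|\le L|\lambda|_{\Lambda\sr}$ and \eqref{hoff},
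\begin{equation}\label{sand}
\tfrac34D^2\le V\le\tfrac54D^2,\qquad D^2\le|y|^2+|\lambda_\sI|^2+\eta^{-2}|r|^2.
\end{equation}
A superscript $+$ will denote evaluation at $\phi(u)$.

Let $u'=(\theta',\lambda'):=u-\gamma(F(u)-F(p))$. Strong convexity gives $\ip{F(u)-F(p)}{u-p}\ge\mu_f|y|^2$, so
\[
|u'-p|^2\le D^2-2\gamma\mu_f|y|^2+\gamma^2L^2D^2\le(16R)^2.
\]
We have $\theta^+=\theta'$ and $\lambda_\sA^+=\max\{0,\lambda'_\sA\}$. For $j\in\sI$,
\[
0\le\lambda_j^+\le\max\{0,|\lambda'_j|-\gamma h\}\le(1-\gamma b)|\lambda'_j|.
\]
Hence $(D^+)^2\le|u'-p|^2-\gamma b|\lambda'_\sI|^2$. Since $|\lambda'_\sI|^2\ge\frac12|\lambda_\sI|^2-\gamma^2L^2D^2$, we obtain
\begin{equation}\label{d1}
(D^+)^2-D^2\le-2\gamma\mu_f|y|^2-\tfrac12\gamma b|\lambda_\sI|^2+2\gamma^2L^2D^2.
\end{equation}

Next, $r=\nabla\ell(\theta\sr,(\lambda_\sA,0))$ and $y^+-y=-\gamma\nabla\ell(u)$. The Lipschitz bound on $F$ gives
\[
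|\nabla\ell(u)-r|^2\le L^2(|y|^2+|\lambda_\sI|^2),\qquad|y^+-y|\le\gamma LD,\qquad|r^+-r|\le\gamma L|g_\sA(\theta)|\le\gamma L^2|y|.
\]
Expanding $\ip{y^+}{r^+}$ and using Young's inequality, we get
\begin{equation}\label{d2}
\ip{y^+}{r^+}-\ip yr\le-\tfrac12\gamma|r|^2+\tfrac12\gamma L^2(3|y|^2+|\lambda_\sI|^2)+\gamma^2L^3D^2.
\end{equation}
Combining \eqref{sand}--\eqref{d2} yields
\begin{align*}
V^+-V&\le-\frac{\gamma b}4\Big(|y|^2+|\lambda_\sI|^2+\frac{|r|^2}{L^2}\Big)+\frac52\gamma^2L^2D^2\\
&\le-\frac{\gamma\alpha}4D^2+\frac52\gamma^2L^2D^2\le-\frac{\gamma\alpha}8D^2\le-\frac{\gamma\alpha}{10}V.
\end{align*}

Let $T:=40/\alpha$ and $N:=\lceil T/\gamma\rceil$. Since $\ee^{\gamma L^2T}\le\ee^{1/15}\le15/14$, trajectories starting in $U_{14R}$ stay in $U_{15R}$ for $N$ steps. Thus $D(\phi^N(u))^2\le\frac53\ee^{-4}D(u)^2\le\frac1{16}D(u)^2$ on $U_{14R}$.\qed

\section{Proof of Proposition~\ref{sharp}}\label{app-sharp}
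(a) Take $f_i(\theta)=\theta^2/(2n)$ and $g_i\equiv-1$. The solution starting at $(\1\theta^0,0,0)$ is $((1-\gamma)^t\1\theta^0,0,0)$.

(b) Take $f_i(\theta)=(\mu_f\theta^2/2-\theta)/n$ with $\mu_f\in(0,1]$. Give agent $1$ the constraint $\theta\le0$, and set $g_i\equiv-1$ for the others. Then $\cS=\{p\}$, with $\theta\sr=0$ and multiplier $(1,0,\dots,0)$. Let $\Xi_0$ be the unit ball of $\mathcal X$ around $(0,0,\lambda^\circ)$ in the averaged norm. By Lemma~\ref{key2}, Lemma~\ref{window} applies with $T\ge40$ and with $\eps\to0$ as $\gamma\to0$.

First, choose $t$ with $|A^t|=c_K$. Start from $u^0=p$ and a vector $\xi^0$ with $\|\xi^0\|=1/2$ and $\|A^t\xi^0\|=c_K/2$. By \eqref{track}, the ratio of the distances at times $t$ and $0$ tends to $c_K$ as $\gamma\to0$, in both norms.

Second, start from $s_p$ with $\lambda_1$ increased by $1/2$, so that $|s^0|_\cA=1/2$. By \eqref{track}, the first multiplier of $\phi^t(u^0)$ stays positive on the first window. There, $\phi$ acts on $(\theta,\lambda_1-1)$ as $I-\gamma M$, with
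\[
M=\begin{bmatrix}\mu_f&1\\-1&0\end{bmatrix}.
\]
Take $t=\lfloor\pi/(2\gamma)\rfloor$. By \eqref{track}, as $\gamma\to0$ the average $x\m^t$ tends to the first entry of $\ee^{-\pi M/2}(0,1/2)$. This entry tends to $-1/2$ as $\mu_f\to0$. Since $|s^t|_\cA\ge\sqrt n|x\m^t|$, any $c<\sqrt n$ is exceeded for a suitable $\mu_f$ and all small $\gamma$.

(c) Take $n=2$, $f_1(\theta)=-\theta^2/2$, $f_2(\theta)=\theta^2$, and $g_i\equiv-1$. If $|K|\le1/2$, then $|K|\le2\sigma$. On the invariant set $\{\lambda=0\}$, the algorithm is linear in $(x,z)$, with matrix
\[
I+\gamma\big(\operatorname{diag}(2,-4,0,0)+O(\sigma/\gamma)\big).
\]
If $\sigma/\gamma$ is below an absolute constant, this matrix has an eigenvalue with real part larger than $1+\gamma$. Since $z\m$ is conserved, the corresponding solutions have $z\m=0$, and their distance to $\cA$ is unbounded.\qed

\end{document}
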